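\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\df}{\mathrm{d}}

\title{Penalising the biases enforces sparsity\\ only for odd powers of the ReLU}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For univariate networks with one hidden ReLU layer, counting the biases in the regularisation makes the minimal norm interpolator unique and sparse. This work asks whether the same holds for the smoother activations $\max(0,z)^k$, and finds that the answer depends on the parity of $k$. For every odd $k$ and every set of $n$ data points, the minimal norm interpolator is unique and has at most $n-k-1$ knots. For every even $k$, including the squared ReLU, both properties fail. On a grid with noisy labels, they fail with overwhelming probability, and the knots of some minimisers fill a fixed fraction of the domain. Parity plays no role in classification: for inputs in $[-1,1]$ and any $k$, the max-margin classifier is unique and has the fewest possible knots, unless a polynomial of degree $k$ separates the data. With multivariate inputs, the ReLU is the only integer power whose minimisers are always sparse.
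\end{abstract}

\section{Introduction}

A wide neural network can fit its training set in many ways, and norm regularisation selects among them. For one hidden ReLU layer and univariate data, this selection is well understood. When the biases are left out of the norm, the cost of a function is the total variation of its second derivative \citep{savarese}. There is then often a continuum of minimal interpolators, some with infinitely many kinks \citep{hanin,debarre}. \citet{bf} showed that counting the biases adds a weight $\sqrt{1+x^2}$ to this total variation. They proved that the weight leaves a single minimiser, with fewer kinks than there are data points.

Their analysis starts from a feature of the ReLU. Two neurons with the same output sign that are active on the same data points can be merged, which preserves the fit and lowers the norm. No such merging is available for the activations $\max(0,z)^k$ with $k\geq2$. These activations are used in practice, with $k=2$ in language models \citep{so} and $k=3$ in solvers for differential equations \citep{eyu}. Their variation norm is also a standard object of the theory \citep{bach}. It is thus natural to ask whether sparsity comes from the penalty on the biases or from the ReLU.

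\begin{question}\label{qu:sparse}
For which powers $k$ does penalising the biases force every minimal norm interpolator to have finitely many neurons?
\end{question}
\begin{question}\label{qu:unique}
For which powers does it make this interpolator unique, and how many neurons are then used?
\end{question}

\citet{parhi} studied these activations with unpenalised biases, and reduced training to minimising the total variation of $f^{(k+1)}$. For such problems, it is classical that \emph{some} minimiser is a spline with at most $n-k-1$ knots \citep{fisher,unser}. These representer theorems do not exclude other minimisers, and do not depend on the parity of $k$.

As far as we know, the results on \emph{all} minimisers with penalised biases concern $k=1$. In that case, all minimisers have finite width in any dimension \citep{dedios,delgrande}. Uniqueness can fail without a skip connection or with multivariate inputs \citep{kim}. For univariate classification, \citet{bf} showed that max-margin classifiers are sparsest classifiers, and \citet{drabik} recently proved their uniqueness.

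Our tools are dual certificates and the counting of sign changes. This combination is common in spline theory \citep{pinkus} and in sparse spikes deconvolution, where it usually relies on a Chebyshev system \citep{decastro,schiebinger}. Here the certificate is compared with a weight that does not form such a system with the splines, so a specific count is needed.

\paragraph{Contributions.} Section~\ref{sec:setting} introduces the setting. Section~\ref{sec:cost} shows that the cost of $f$ is the total variation of $f^{(k+1)}$ weighted by $(1+x^2)^{k/2}$. Section~\ref{sec:dual} gives our key technical result: for odd $k$, a sharp bound on how many times a compactly supported spline can exceed this weight.

Section~\ref{sec:properties} answers both questions. For odd $k$, the minimiser is unique and has at most $n-k-1$ knots, with no assumption on the data (Theorem~\ref{thm:odd}). For even $k$, many smooth functions are minimal interpolators of their own samples, and noisy labels typically admit non-sparse minimisers (Theorem~\ref{thm:even}). In classification, uniqueness and optimal sparsity hold for both parities on normalised inputs (Theorem~\ref{thm:margin}). Finally, Section~\ref{sec:multi} answers Question~\ref{qu:sparse} without skip connection, in every input dimension (Theorem~\ref{thm:multi}). The main text gives the ideas of the proofs, and the Appendix gives them in full.

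\section{Infinite width networks}\label{sec:setting}

Fix an integer $k\geq1$ and let $\sigma(z)=z_+^k$. We consider networks $x\mapsto\sum_{j=1}^m a_j\sigma(w_jx+b_j)$ with the penalty
\begin{equation}\label{eq:penalty}
\frac12\sum_{j=1}^m\left(a_j^2+(w_j^2+b_j^2)^k\right).
\end{equation}
For $k=1$, this is the penalty of \citet{bf}. In general, it is the weight decay of \citet{parhi} with the biases included.\footnote{The exponent $k$ matches the homogeneity of $\sigma$. Without it, the induced penalty on the output weights is the $\ell_{2/(k+1)}$ quasi-norm, which is not convex for $k\geq2$. We do not study that case.} Rescaling a neuron without changing its output brings its penalty down to $|a_j|(w_j^2+b_j^2)^{k/2}$. It is thus equivalent to take $(w_j,b_j)$ on the unit circle $\bS_1$ and to penalise $\sum_j|a_j|$. An infinite width network is then given by a signed measure $\nu$ on $\bS_1$, as
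\[
f_\nu(x)=\int_{\bS_1}\sigma(wx+b)\,\df\nu(w,b),
\]
and its penalty is $\|\nu\|_{\mathrm{TV}}$. This is the $\mathcal F_1$ norm considered by \citet{bach}.

\subsection{Unpenalised skip connection}

Let $\cP_k$ be the space of polynomials of degree at most $k$. The identity
\begin{equation}\label{eq:flip}
\sigma(z)+(-1)^k\sigma(-z)=z^k
\end{equation}
shows that reversing a neuron changes it, up to sign, by an element of $\cP_k$. The counterpart of a free affine skip connection is therefore a free polynomial. We define the representational cost as
\[
R(f)=\inf\left\{\|\nu\|_{\mathrm{TV}}\ \middle|\ f-f_\nu\in\cP_k\right\}.
\]
Networks without this free term are considered in Section~\ref{sec:multi}.

\section{Representational cost}\label{sec:cost}

Write $W(t)=(1+t^2)^{k/2}$ and $\mu_f=f^{(k+1)}/k!$, with the derivative taken in the sense of distributions. Theorem~\ref{thm:cost} extends Theorem~1 of \citet{bf}, by the same change of variables.

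\begin{thm}\label{thm:cost}
For any continuous $f:\R\to\R$, we have $R(f)=\int_\R W\,\df|\mu_f|$ if $\mu_f$ is a measure, and $R(f)=\infty$ otherwise. When $R(f)$ is finite,
\begin{equation}\label{eq:rep}
f(x)=P(x)+\int_\R(x-t)_+^k\,\df\mu_f(t)\quad\text{for some }P\in\cP_k.
\end{equation}
\end{thm}

The \emph{knots} of $f$ are the points of the support of $\mu_f$. A \emph{spline} is a function of the form~\eqref{eq:rep} with finitely many knots. Splines are exactly the finite width networks, with one neuron per knot. Given $n\geq k+2$ inputs $x_1<\dots<x_n$ and labels $y\in\R^n$, we study
\begin{equation}\label{eq:main}
\min_f R(f)\quad\text{such that }f(x_i)=y_i\text{ for all }i\in[n].
\end{equation}
Leaving the biases unpenalised amounts to replacing $W$ by $1$.

\section{Certifying minimal norm interpolators}\label{sec:dual}

A compactly supported spline with knots among points $z_i$ can be written uniquely as
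\begin{equation}\label{eq:phi}
\phi(t)=\sum_i\lambda_i(z_i-t)_+^k,\quad\text{where }\sum_i\lambda_iP(z_i)=0\text{ for all }P\in\cP_k.
\end{equation}
We call the $\lambda_i$ its \emph{coefficients}. Let $\cS$ be the space of such splines with knots among the inputs. An element $\phi\in\cS$ is \emph{feasible} if $|\phi|\leq W$, and its \emph{contacts} are then the points where $|\phi|=W$. A \emph{certificate} is a feasible spline maximising $\langle\lambda,y\rangle$. Lemma~\ref{lem:dual} is standard duality.

\begin{lem}\label{lem:dual}
Certificates exist, and Problem~\eqref{eq:main} has a spline minimiser. Moreover:
\begin{enumerate}
\item the value of Problem~\eqref{eq:main} is the maximum of $\langle\lambda,y\rangle$ over feasible splines;
\item an interpolator $f$ and a feasible $\phi$ are both optimal if and only if the positive part of $\mu_f$ is carried by $\{\phi=W\}$ and its negative part by $\{\phi=-W\}$;
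\item if a minimiser has infinitely many knots, then there are spline minimisers with arbitrarily many knots.
\end{enumerate}
\end{lem}

Parity now appears. For even $k$, the weight $W$ belongs to $\cP_k$, so a certificate can coincide with it on a whole interval. For odd $k$ this is impossible, and there are finitely many contacts.

Finiteness is far from enough for uniqueness. Counting the roots of $W^2-\phi^2$ allows about $k$ contacts between consecutive inputs, while the data only give one equation per input. Lemma~\ref{lem:count} provides the right count. We say that a function $g$ \emph{has $N$ dips} if there are points $t_1<\dots<t_{2N-1}$ such that $g(t_j)<0$ for odd $j$ and $g(t_j)>0$ for even $j$. Every function has $0$ dips.

\begin{lem}\label{lem:count}
Let $k$ be odd and let $\phi\neq0$ be a compactly supported spline. If $W-\phi$ has $N$ dips, then $\phi$ has at least $N+\frac{k+1}{2}$ positive coefficients.
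\end{lem}

Rolle's theorem applied directly to $W-\phi$ loses a number of dips of order $k$, and any loss would defeat the uniqueness argument. We instead differentiate $(W-\phi)/(z-t)^{k-1}$ twice, where $z$ is the last knot with a positive coefficient. This is a second polar derivative in the sense of Laguerre. It removes the knot $z$, lowers the degree by two and preserves all other signs. By induction, it yields the sharp count for weights that vanish on a half line. To reach $W$, we use rotation invariance, which makes $W$ a mixture of the functions $|t-s|^k$. Although dips do not behave well under mixtures in general, a counterexample would be constrained enough to be detected by a single linear form.

\section{Properties of minimal norm interpolators}\label{sec:properties}

\subsection{Odd powers}

\begin{thm}\label{thm:odd}
If $k$ is odd, then for any data, Problem~\eqref{eq:main} has a unique minimiser. It is a spline with at most $n-k-1$ knots.
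\end{thm}

For $k=1$, this recovers Theorem~2 of \citet{bf}, without their dynamic program. The proof applies Lemma~\ref{lem:count} to $\phi$ and $-\phi$, so that each input pays for at most one contact. The difference of two minimisers vanishes at all inputs and has its knots at contacts. We show that it would need one more contact than is available.

\begin{rem}\label{rem:sharp}
The bound is attained for $y_i=(-1)^i$, since every interpolator then has at least $n-k-1$ knots (Lemma~\ref{lem:lower}). Moreover, splines with $N$ knots depend on $2N+k+1$ parameters in a locally Lipschitz way. For almost every $y$, any interpolator thus has at least $(n-k-1)/2$ knots. The minimal norm interpolator then has at most twice as many knots as a sparsest one.
\end{rem}

\begin{rem}
Theorem~\ref{thm:odd} also holds for the square loss regularised by any positive multiple of $R$. Indeed, strict convexity determines the fitted values, and any minimiser solves Problem~\eqref{eq:main} for these values.
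\end{rem}

\subsection{Even powers}

\begin{ex}\label{ex:square}
Take $k=2$ and the six inputs $\pm\frac12,\pm\frac32,\pm\frac52$. Let $B_1,B_2,B_3$ be the quadratic B-splines with these knots. By Marsden's identity, recalled in Appendix~\ref{app:facts}, the spline $\frac74B_1+\frac34B_2+\frac74B_3$ is feasible and equals $1+t^2$ on $[-\frac12,\frac12]$. Let $f$ be equal to $x^3$ on this interval, continued on both sides as a $C^2$ function with quadratic tails. Then $f$ is a minimal norm interpolator of its six values. So is the network obtained by replacing $\mu_f$ with any positive quadrature rule on $[-\frac12,\frac12]$ that is exact for quadratics. Gauss's rule gives two neurons and Simpson's rule gives three.
\end{ex}

Theorem~\ref{thm:even} shows that this behaviour is common. The \emph{mesh} of inputs in $[-L,L]$ is the length of the longest open subinterval containing none of them.

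\begin{thm}\label{thm:even}
Let $k$ be even and $L>0$.
\begin{enumerate}
\item Let $R(f^*)<\infty$, and assume that the positive and negative parts of $\mu_{f^*}$ have disjoint compact supports in $(-L,L)$. For any inputs in $[-L,L]$ with a small enough mesh, $f^*$ solves Problem~\eqref{eq:main} for the labels $y_i=f^*(x_i)$.
\item Let the inputs be equally spaced from $-L$ to $L$, and let $y_i=f^*(x_i)+\xi_i$, where $f^*$ is bounded and the $\xi_i$ are i.i.d.\ centred Gaussians of fixed positive variance. There is $c>0$ such that for large $n$, with probability at least $1-e^{-cn}$, some minimiser has a set of knots of Lebesgue measure at least $c$.
\end{enumerate}
\end{thm}

On the event of the second point, Lemma~\ref{lem:dual} also gives finite networks of minimal penalty with arbitrarily many distinct knots. The proof exhibits a local pattern of labels that forces every certificate to equal $\pm W$ on some intervals. This is stable under perturbations of all the labels, and noise produces the pattern at a positive fraction of locations.

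\begin{rem}
The proof of Theorem~\ref{thm:even} only uses that $W$ is a positive element of $\cP_k$. It thus applies to $W=1$ for every $k$. For odd powers, the penalty on the biases is therefore what enforces sparsity.
\end{rem}

\subsection{Application to classification}

For labels $y_i\in\{\pm1\}$, max-margin classifiers are the solutions of
\begin{equation}\label{eq:margin}
\min_fR(f)\quad\text{such that }y_if(x_i)\geq1\text{ for all }i\in[n].
\end{equation}
Let $r$ be the number of indices $i$ with $y_i\neq y_{i+1}$. If $r\leq k$, a polynomial separates the data at no cost, so we assume $r>k$.

\begin{thm}\label{thm:margin}
Let $r>k$. If $k$ is odd, Problem~\eqref{eq:margin} has a unique minimiser. If $1+x_1x_n\geq0$, then for either parity it has a unique minimiser, with exactly $r-k$ knots. No function satisfying the constraints has fewer knots.
\end{thm}

The condition $1+x_1x_n\geq0$ holds when the inputs lie in $[-1,1]$ or all have the same sign. Classification differs from regression because the labels prescribe the signs of the coefficients of the certificate. All its oscillations are then needed to go back and forth between $W$ and $-W$, and it cannot follow either along an interval.

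\section{Multivariate inputs}\label{sec:multi}

We now remove the skip connection and allow inputs $x_i\in\R^d$. With $\bS_d$ the unit sphere of $\R^{d+1}$, the problem becomes
\begin{equation}\label{eq:multi}
\min_\nu\|\nu\|_{\mathrm{TV}}\quad\text{such that }\int_{\bS_d}\sigma(\langle w,x_i\rangle+b)\,\df\nu(w,b)=y_i\text{ for all }i\in[n].
\end{equation}
Uniqueness already fails here for $k=1$ \citep{kim}, but Question~\ref{qu:sparse} has a complete answer.

\begin{thm}\label{thm:multi}
All minimisers of Problem~\eqref{eq:multi} are finitely supported for every finite dataset if and only if either $k=1$, or $d=1$ and $k$ is odd.
\end{thm}

The case $k=1$ is due to \citet{dedios}. For $k\geq3$ and $d\geq2$, a few inputs near the origin produce a certificate that is maximal on a whole circle of neurons.

\section{Conclusion}

In univariate regression, penalising the biases selects a unique and sparse interpolator exactly when the power of the ReLU is odd. Sparsity thus does not require that neurons can be merged. It comes from the weight $(1+x^2)^{k/2}$, which is a polynomial for even $k$ and which splines can only touch a few times for odd $k$.

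Several questions remain. For odd $k\geq3$, we compare the minimiser with the sparsest interpolators only up to a factor two, and do not characterise when they coincide. We also leave open the exact width of max-margin classifiers when $k\geq2$ and $1+x_1x_n<0$. Finally, our results concern global minimisers. Which of them gradient methods select for the squared ReLU is a natural direction for future work.

\appendix

\section{Classical facts on splines}\label{app:facts}

Let $\zeta_1\leq\dots\leq\zeta_{m+k+1}$, with no value repeated more than $k$ times. For $j\in[m]$, the B-spline $B_j(t)$ is $(\zeta_{j+k+1}-\zeta_j)$ times the divided difference of $z\mapsto(z-t)_+^k$ at $\zeta_j,\dots,\zeta_{j+k+1}$. We use three facts \citep[see][]{deboor}.
\begin{itemize}
\item $B_j$ is continuous, positive on $(\zeta_j,\zeta_{j+k+1})$ and zero elsewhere. If the $\zeta_i$ are distinct, the $B_j$ form a basis of the compactly supported splines with knots among the $\zeta_i$.
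\item \emph{Marsden's identity.} For $Q\in\cP_k$, let $\hat Q$ be the symmetric multi-affine function with $\hat Q(t,\dots,t)=Q(t)$. Then $Q=\sum_j\hat Q(\zeta_{j+1},\dots,\zeta_{j+k})B_j$ on $[\zeta_{k+1},\zeta_{m+1}]$.
\item \emph{Schoenberg--Whitney theorem.} For $t_1<\dots<t_m$, the matrix $(B_i(t_j))_{i,j}$ is invertible if and only if $\zeta_j<t_j<\zeta_{j+k+1}$ for all $j$.
\end{itemize}
A function \emph{alternates at $m$ points} if it takes non-zero values of alternating signs at $m$ increasing points. By \emph{Rolle's argument}, we mean the following consequence of the fundamental theorem of calculus. If a locally Lipschitz function $u$ alternates at $m\geq1$ points of an interval and vanishes at $e$ of its endpoints, then $u'$ alternates at $m+e-1$ points. These points can be chosen outside any given null set. The first sign is unchanged if the left endpoint is counted in $e$, and is reversed otherwise.

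\begin{lem}\label{lem:lower}
Assume that $R(f)<\infty$ and that $f$ alternates at $r+1$ points, with $r>k$. Then $\mu_f$ gives masses of alternating signs to $r-k$ consecutive disjoint intervals. In particular, $f$ has at least $r-k$ knots.
\end{lem}
\begin{proof}
By Rolle's argument, $f^{(k)}$ alternates at $r+1-k$ points, which we choose outside the atoms of $\mu_f$. Its increments between these points are $k!$ times the masses given by $\mu_f$.
\end{proof}

\section{Proof of Section~\ref{sec:cost}}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Assume that $f-f_\nu\in\cP_k$. Neurons with $w=0$ are constant. By Equation~\eqref{eq:flip}, the mass of $\nu$ on $\{w<0\}$ can be moved to the opposite points, up to a sign and a polynomial. We can thus take $\nu$ carried by $\{w>0\}$ without increasing its norm. Parameterise this half circle by $(w,b)=(1,-t)/\sqrt{1+t^2}$. Then
\[
f_\nu(x)=\int_\R\frac{(x-t)_+^k}{W(t)}\,\df\nu(t),
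\]
so that $\nu=W\mu_f$. Conversely, if $W\mu_f$ is a finite measure, take it as $\nu$. The integrand is at most $W(x)$, and $f-f_\nu$ has a zero derivative of order $k+1$, so it lies in $\cP_k$.
\end{proof}

\section{Proofs of Section~\ref{sec:dual}}

\subsection{Proof of Lemma~\ref{lem:dual}}

By Equations~\eqref{eq:rep} and~\eqref{eq:phi}, any $f$ of finite cost and any $\phi\in\cS$ satisfy
\begin{equation}\label{eq:pairing}
\sum_i\lambda_if(x_i)=\int\phi\,\df\mu_f.
\end{equation}
A measure $\mu$ with $\int W\df|\mu|<\infty$ thus comes from an interpolator if and only if $\int\phi\,\df\mu=\langle\lambda,y\rangle$ for all $\phi\in\cS$. Indeed, the residuals are then orthogonal to all admissible $\lambda$, so they are the values of an element of $\cP_k$.

Consider the linear form $\phi/W\mapsto\langle\lambda,y\rangle$ on the finite dimensional subspace $\cS/W$ of $C_0(\R)$. Its norm is attained, so certificates exist. By the Hahn--Banach and Riesz theorems, this norm is also the least total variation of a measure $W\mu$ representing the form, and this minimum is attained. This gives a minimiser and the first point. The second point is the equality case in $\int\phi\,\df\mu_f\leq\int W\df|\mu_f|$.

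Now take a minimiser $f$ and a certificate, and partition $\R$ into finitely many intervals. On each interval, Carath\'eodory's theorem replaces the positive part of $\mu_f$ by a finitely supported nonnegative measure, carried by the same contact set and with the same integrals against $\cS$. We do the same with the negative part. By the second point, this gives a spline minimiser. It has a knot in each interval charged by $|\mu_f|$, since the integral of the certificate over such an interval is positive. If $f$ has infinitely many knots, we can choose arbitrarily many such intervals. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Here $k$ is odd and $q=\frac{k+1}{2}$. For a set $Z=\{z_1<\dots<z_p\}$, let $\cC_k(Z)$ be the convex cone of functions
\[
g(t)=\int(t-s)_+^k\,\df\omega_1(s)+\int(s-t)_+^k\,\df\omega_2(s)+\sum_{i=1}^p\left(\alpha_i(z_i-t)_+^k+\beta_i(z_i-t)_+^{k-1}\right).
\]
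The measures $\omega_1,\omega_2$ are nonnegative and integrate $(1+|s|)^k$, the numbers $\alpha_i,\beta_i$ are arbitrary, and $(z-t)_+^0=\mathbf 1_{t<z}$.

\begin{lem}\label{lem:onesided}
Let $g\in\cC_k(Z)$ have $N\geq1$ dips. Then $p\geq N$. If $g$ also vanishes near $-\infty$, then $p\geq N+q$.
\end{lem}
\begin{proof}
Since $g$ takes a negative value, $p\geq1$. Let $z=z_p$. As $g\geq0$ on $[z,\infty)$, the points $t_j$ defining the dips are all smaller than $z$. We use induction on odd $k$.

For $k=1$, the function $g$ is convex on each of the $p$ intervals $(-\infty,z_1),[z_1,z_2),\dots,[z_{p-1},z_p)$. Each of them thus contains at most one point $t_j$ with $j$ odd. If $g$ vanishes near $-\infty$, it is nonnegative on the first interval. This proves both claims.

For $k\geq3$, let $G(t)=g(t)/(z-t)^{k-1}$ on $(-\infty,z)$. Its derivative is locally Lipschitz. A direct computation gives, for $t<z$,
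\[
\frac{\partial^2}{\partial t^2}\,\frac{(s-t)_+^k}{(z-t)^{k-1}}=k(k-1)(z-s)^2\,\frac{(s-t)_+^{k-2}}{(z-t)^{k+1}},
\]
and the same identity holds with $(t-s)_+$ in place of $(s-t)_+$. Differentiating it in $s$ handles the terms $(z_i-t)_+^{k-1}$. They yield combinations of $(z_i-t)_+^{k-2}$ and $(z_i-t)_+^{k-3}$, with the same denominator. The two terms with $z_i=z$ yield zero. Hence, outside a finite set,
\[
(z-t)^{k+1}G''(t)=\tilde g(t)\quad\text{for some }\tilde g\in\cC_{k-2}(Z\setminus\{z\}).
\]
The function $G$ alternates at $2N-1$ points, starting with a negative value. By Rolle's argument, $G''$ alternates at $2N-3$ points if $N\geq2$, again starting with a negative value. So $\tilde g$ has $N-1$ dips, and $p-1\geq N-1$.

If $g$ vanishes near $-\infty$, so do $G$, $G'$ and $\tilde g$. Rolle's argument then loses no point and keeps the first sign. So $\tilde g$ has $N$ dips, and $p-1\geq N+q-1$.
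\end{proof}

We can now prove Lemma~\ref{lem:count}. Let $Z$ be the set of knots of $\phi$ with a positive coefficient.

First let $N=0$. If $|Z|<q$, the polynomial $\prod_{z\in Z}(x-z)^2$ belongs to $\cP_k$. By Equation~\eqref{eq:phi}, $\phi$ then has no negative coefficient. Its coefficients sum to zero, so $\phi=0$, which is excluded.

Now let $N\geq1$, with dips given by $t_1<\dots<t_{2N-1}$, and assume that $|Z|<N+q$. Adding points if needed, we take $Z=\{z_1<\dots<z_p\}$ with $p=N+q-1$.

\paragraph{The weight as a mixture.} For $t=\tan\theta$ and $s=\tan\alpha$, we have $|t-s|^k=W(t)W(s)|\sin(\theta-\alpha)|^k$. The integral of the last factor over $\alpha\in(-\frac\pi2,\frac\pi2)$ does not depend on $\theta$. Therefore
\begin{equation}\label{eq:mixture}
W(t)=\int\left((t-s)_+^k+(s-t)_+^k\right)\df\omega(s),
\end{equation}
where $\omega$ has a density proportional to $(1+s^2)^{-k/2-1}$. Also $-\phi\in\cC_k(Z)$, since the negative coefficients of $\phi$ can be put in $\omega_2$. Hence $W-\phi\in\cC_k(Z)$. As $k$ is odd, Equation~\eqref{eq:flip} shows that $t\mapsto\phi(-t)$ has the same coefficients as $\phi$, at the reflected knots. Our assumptions are thus invariant under reflection.

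\paragraph{Locating the dips.} On $[t_{2j-1},\infty)$, the function $W-\phi$ has $N-j+1$ dips and coincides with an element of $\cC_k(Z\cap(t_{2j-1},\infty))$. By Lemma~\ref{lem:onesided}, at least $N-j+1$ points of $Z$ are larger than $t_{2j-1}$. By reflection, at least $j$ of them are smaller. So
\begin{equation}\label{eq:located}
z_j<t_{2j-1}<z_{j+q-1}\quad\text{for all }j\in[N].
\end{equation}
For $k=1$, this is already a contradiction. We assume $k\geq3$ from now on.

\paragraph{A separating linear form.} Let $U$ be the span of the B-splines of the sequence $(z_1,z_1,\dots,z_p,z_p)$. There are $2p-k-1=2N-2$ of them, and those of indices $2j-1$ and $2j$ are positive exactly on $(z_j,z_{j+q})$. By Equation~\eqref{eq:located},
\[
z_j<t_{2j-1}<t_{2j}<t_{2j+1}<z_{j+q}\quad\text{for all }j\in[N-1].
\]
Write $Tg=(g(t_1),\dots,g(t_{2N-1}))$. By the Schoenberg--Whitney theorem, $T$ is injective on $U$, so $TU$ is a hyperplane of $\R^{2N-1}$. Let $O$ be the open orthant $\{v\mid(-1)^jv_j>0\text{ for all }j\}$.

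Let $g\in\cC_k(Z)$ vanish near $-\infty$. For any $u\in U$, the function $g+u$ also belongs to $\cC_k(Z)$ and vanishes near $-\infty$. Since $p<N+q$, Lemma~\ref{lem:onesided} gives $T(g+u)\notin O$. In other words, $Tg\notin O+TU$.

Taking $g=0$ shows that $O$ does not meet the hyperplane $TU$. As $O$ is a convex cone, $O+TU$ is then an open half space $\{\Lambda<0\}$, for some linear form $\Lambda$. We obtain $\Lambda(Tg)\geq0$ for $g=-\phi$ and for $g=(\cdot-s)_+^k$, with any $s\in\R$. The reflected argument uses the same $U$ and $O$, and gives this inequality for $g=(s-\cdot)_+^k$. Integrating with Equation~\eqref{eq:mixture} yields $\Lambda(T(W-\phi))\geq0$. This contradicts $T(W-\phi)\in O$. \qed

\section{Proofs of Section~\ref{sec:properties}}

\subsection{Proof of Theorem~\ref{thm:odd}}

The following criterion holds for either parity, and is used again for classification.

\begin{lem}\label{lem:criterion}
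Let $\phi\neq0$ be feasible with finitely many contacts. Assume that for any closed interval $I$, possibly unbounded, containing $N\geq1$ contacts,
\begin{equation}\label{eq:star}
\text{any compactly supported spline equal to $\phi$ on $I$ has at least $N+k+1$ knots.}
\end{equation}
If a spline $h$ has its knots among the contacts of $\phi$ and vanishes at the knots of $\phi$, then $h=0$.
\end{lem}
\begin{proof}
Assume $h\neq0$, and let $I$ be a connected component of its support. Let $e\in\{0,1,2\}$ be the number of finite endpoints of $I$, let $N$ be the number of contacts in $I$, and let $\ell$ be the number of knots of $\phi$ in its interior. The finite endpoints are knots of $h$, at which $h,\dots,h^{(k-1)}$ vanish.

The function $h$ has at least $\ell+e$ zeros in $I$, and vanishes on no subinterval of $I$. So $h'$ takes both signs between any two of these zeros, and has at least $\ell+e-1$ sign changes in $I$. By Rolle's argument, each of the next $k-1$ differentiations adds at least $e-1$ to this count. The step function $h^{(k)}$ thus has at least $\ell+k(e-1)$ sign changes in $I$, each of which requires an interior knot. Adding the endpoints, $N\geq\ell+k(e-1)+e$, that is
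\begin{equation}\label{eq:toomany}
N+k+1>\ell+e(k+1).
\end{equation}
Note that $N\geq1$: either $e\geq1$, or $I=\R$ and $\ell\geq k+2$ since $\phi\neq0$.

We now modify $\phi$ outside $I$. If $I$ has a finite right endpoint, continue $\phi$ beyond it by its last polynomial piece $Q$ on $I$. Choose $k+1$ distinct points $s_j$ to the right of $I$, write $Q=\sum_j\gamma_j(t-s_j)^k$, and subtract $\sum_j\gamma_j(t-s_j)_+^k$. Proceed symmetrically if the left endpoint is finite. The result is a compactly supported spline equal to $\phi$ on $I$, with at most $\ell+e(k+1)$ knots. With Equation~\eqref{eq:toomany}, this contradicts Condition~\eqref{eq:star}.
\end{proof}

Let $k$ be odd and let $\phi$ be a certificate. If it has no contact, every minimiser lies in $\cP_k$ and is determined by the data. Assume now that it has one. Between consecutive inputs, $(1+t^2)^k-\phi^2$ is a polynomial. It is non-zero, since $(1+t^2)^k$ is not a square. The contacts are thus finitely many.

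We check Condition~\eqref{eq:star}. Let $\tilde\phi$ be compactly supported and equal to $\phi$ on $I$, and let $N_\pm$ be the number of points of $I$ where $\phi=\pm W$. Between two points where $\phi=W$, there is one where $\phi<W$. For small $\varepsilon>0$, the function $W-(1+\varepsilon)\tilde\phi$ thus has $N_+$ dips. By Lemma~\ref{lem:count}, $\tilde\phi$ has at least $N_++\frac{k+1}2$ positive coefficients. Likewise, it has at least $N_-+\frac{k+1}2$ negative ones. Summing gives Condition~\eqref{eq:star}.

Taking $I=\R$ shows that $\phi$ has at most $n-k-1$ contacts. By Lemma~\ref{lem:dual}, they contain the knots of every minimiser. Lemma~\ref{lem:criterion}, applied to the difference of two minimisers, gives uniqueness. \qed

\subsection{Proof of Theorem~\ref{thm:even}}\label{app:even}

Let $B_1,\dots,B_{n-k-1}$ be the B-splines of the inputs. Since $W\in\cP_k$, we can define
\[
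c_j=\hat W(x_{j+1},\dots,x_{j+k})\quad\text{and}\quad\psi_j=c_jB_j/W.
\]
As $\hat W$ is continuous and $\hat W(t,\dots,t)\geq1$, the $c_j$ lie between two positive constants once the mesh is small. Apply Marsden's identity after adding $k$ closely spaced knots on each side. The added terms are nonnegative, so
\begin{equation}\label{eq:unity}
\psi_j\geq0,\qquad\sum_j\psi_j\leq1\text{ on }\R,\qquad\sum_j\psi_j=1\text{ on }[x_{k+1},x_{n-k}].
\end{equation}
Any $\phi\in\cS$ can be written as $\phi=W\sum_j\varepsilon_j\psi_j$, and it is feasible if all $|\varepsilon_j|\leq1$.

\paragraph{First point.} For a small mesh, the support of $\mu_{f^*}$ lies in $[x_{k+1},x_{n-k}]$, and the support of a B-spline cannot meet the supports of both parts of $\mu_{f^*}$. Set $\varepsilon_j=1$ if that of $B_j$ meets the positive part, and $\varepsilon_j=-1$ otherwise. The resulting $\phi$ is feasible. It equals $W$ on the positive part and $-W$ on the negative part, so Lemma~\ref{lem:dual} concludes.

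\paragraph{A local pattern.} We turn to the second point. Let $\Delta$ be the step of the grid and let $n$ be large. Constants do not depend on $n$. For an integer $i\in[n/3,2n/3]$ and $l\in\{0,\dots,k+1\}$, let $i_l=i+(2k+1)l$ and $J_l=[x_{i_l},x_{i_l+1}]$. Define
\[
\df\mu_i=\Delta^{-k-1}\sum_{l=0}^{k+1}(-1)^l\binom{k+1}{l}\mathbf 1_{J_l}(t)\,\df t,\qquad f_i(x)=\int(x-t)_+^k\,\df\mu_i(t).
\]
The measure $\mu_i$ is a finite difference of order $k+1$, so it annihilates $\cP_k$ and $f_i$ has compact support. The vector $y^{(i)}=(f_i(x_j))_j$ is a shift of a fixed sequence, independent of $n$. It vanishes for $|j-i|>H$, where $H=(k+2)(2k+1)$.

\begin{lem}\label{lem:pattern}
There are constants $C_0>0$ and $\rho\in(0,1)$ with the following property. If $y'\in\R^n$ and $M>C_0\sum_j\rho^{|j-i|}|y'_j|$, then any certificate for the labels $My^{(i)}+y'$ equals $(-1)^lW$ on each $J_l$.
\end{lem}
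\begin{proof}
Let $\phi=W\Phi$ be a certificate, with $\Phi=\sum_j\varepsilon_j\psi_j$. Between two consecutive inputs, the non-zero B-splines are rescaled copies of fixed, linearly independent polynomials. By equivalence of norms on $\cP_k$, we get $|\varepsilon_j|\leq K$ for a constant $K$. Fix $\rho<1$ such that $K(\rho^{-k}-1)\leq1$.

The B-splines that are non-zero on $J_l$ have their indices in $I_l=\{i_l-k,\dots,i_l\}$. We need to show that
\[
\eta=\max_l\max_{j\in I_l}\left|\varepsilon_j-(-1)^l\right|
\]
is zero. The function $\beta_l=\sum_{j\in I_l}\psi_j$ is supported in $D_l=[x_{i_l-k},x_{i_l+k+1}]$, and the $D_l$ have disjoint interiors. For a constant $\gamma\in(0,1]$,
\begin{equation}\label{eq:slack}
1-\beta_l\geq\psi_{i_l-k-1}+\psi_{i_l+1}\geq\gamma\quad\text{on }[x_{i_l-k},x_{i_l-1}]\cup[x_{i_l+2},x_{i_l+k+1}].
\end{equation}
Let $\delta=\min(1,\eta/\gamma)$ and $\delta_j=\delta\min(1,\rho^{|j-i|-H})$. Define $\tilde\Phi=\sum_j\tilde\varepsilon_j\psi_j$, where $\tilde\varepsilon_j=(-1)^l$ for $j\in I_l$, and $\tilde\varepsilon_j=(1-\delta_j)\varepsilon_j$ for all other $j$. We claim that $|\tilde\Phi|\leq1$.

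On an interval $(x_s,x_{s+1})$ outside all the $D_l$, only the indices $s-k\leq j\leq s$ contribute, and
\[
|\tilde\Phi|=\Big|(1-\delta_s)\Phi+\sum_j(\delta_s-\delta_j)\varepsilon_j\psi_j\Big|\leq1-\delta_s+K\delta_s(\rho^{-k}-1)\leq1.
\]
On $D_l$, all contributing indices have $\delta_j=\delta$. Take $l$ even, the other case being symmetric. Then
\[
\tilde\Phi=(1-\delta)\Phi+\delta\beta_l+E,\quad\text{where }|E|\leq(1-\delta)\eta\leq\gamma\delta.
\]
This gives $\tilde\Phi\geq-1$ on $D_l$, and $\tilde\Phi\leq1$ on the set of Equation~\eqref{eq:slack}. On $J_l$, we have $\tilde\Phi=1$. On $[x_{i_l+1},x_{i_l+2}]$, Equation~\eqref{eq:unity} gives $1-\tilde\Phi=(1-\tilde\varepsilon_{i_l+1})\psi_{i_l+1}$. This is nonnegative at $x_{i_l+2}$, where $\psi_{i_l+1}>0$, and hence on the whole interval. The interval $[x_{i_l-1},x_{i_l}]$ is symmetric, which proves the claim.

So $\tilde\phi=W\tilde\Phi$ is feasible. Let $\lambda$ and $\tilde\lambda$ be the coefficients of $\phi$ and $\tilde\phi$. We have $|\tilde\varepsilon_j-\varepsilon_j|=O(\eta\rho^{|j-i|})$, and each B-spline has $k+2$ consecutive coefficients of order $\Delta^{-k}$. Hence $|\tilde\lambda_j-\lambda_j|\leq C_1\Delta^{-k}\eta\rho^{|j-i|}$ for a constant $C_1$. On $J_l$, feasibility of $\phi$ gives
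\[
(-1)^l(\tilde\phi-\phi)=\sum_{j\in I_l}c_j\left(1-(-1)^l\varepsilon_j\right)B_j\geq0.
\]
The integral of this function over $J_l$ is thus its $L^1$ norm. By Equation~\eqref{eq:pairing} and equivalence of norms, $\langle\tilde\lambda-\lambda,y^{(i)}\rangle=\int(\tilde\phi-\phi)\,\df\mu_i\geq C_2\Delta^{-k}\eta$ for a constant $C_2>0$. Since $\phi$ is optimal,
\[
0\geq\langle\tilde\lambda-\lambda,My^{(i)}+y'\rangle\geq\Delta^{-k}\eta\Big(C_2M-C_1\sum_j\rho^{|j-i|}|y'_j|\Big).
\]
With $C_0=C_1/C_2$, this forces $\eta=0$.
\end{proof}

\paragraph{Second point.} By Markov's inequality, there is a constant $\Gamma_0$ such that $\sum_{|j-i|>H}\rho^{|j-i|}|y_j|\leq\Gamma_0$ with probability at least $\frac12$, for every $i$. Let $\Gamma=2(\Gamma_0+2H+1)$, $M=C_0\Gamma$ and
\[
\chi_i=\Big(1-\frac1\Gamma\sum_j\rho^{|j-i|}\big|y_j-(M+1)y^{(i)}_j\big|\Big)_+\in[0,1].
\]
With probability bounded away from zero, $|y_j-(M+1)y^{(i)}_j|\leq1$ for all $|j-i|\leq H$. This event is independent of the previous one, and $\chi_i\geq\frac12$ when both hold. So $\sum_i\chi_i$ has an expectation of order $n$. As a function of $y$, it is $O(1)$-Lipschitz in each coordinate, and thus $O(\sqrt n)$-Lipschitz for the Euclidean norm. By Gaussian concentration, there is $c>0$ such that, with probability at least $1-e^{-cn}$, at least $cn$ indices have $\chi_i>0$.

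Fix such an index. Lemma~\ref{lem:pattern} applies to $y-y^{(i)}=My^{(i)}+y'$, with $y'=y-(M+1)y^{(i)}$. Let $f$ and $\phi$ be a minimiser and a certificate for these labels. Then $f+f_i$ interpolates $y$, and satisfies with $\phi$ the sign condition of Lemma~\ref{lem:dual}. It is thus a minimiser for $y$, and all points of $[x_i,x_{i+1}]$ are among its knots.

Finally, average these minimisers over $i$. The average is a minimiser by convexity. No cancellation occurs, since a single certificate for $y$ prescribes the signs of all of them. Its knots thus cover a length at least $cn\Delta\geq2Lc$. \qed

\subsection{Proof of Theorem~\ref{thm:margin}}

Lemma~\ref{lem:lower} gives the lower bound of $r-k$ knots. Let $V(u)$ be the value of Problem~\eqref{eq:main} for labels $u\in\R^n$. It is a seminorm, whose kernel consists of the values of elements of $\cP_k$. The polyhedron $\{u\mid y_iu_i\geq1\text{ for all }i\}$ has a closed image in the quotient by this kernel. So $V$ attains its minimum on it at some $u^*$, and $V(u^*)>0$ since $r>k$.

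By Lemma~\ref{lem:dual}, the subgradients of $V$ at $u^*$ are the coefficient vectors of the certificates for $u^*$. The optimality conditions thus give a feasible $\phi\neq0$ with $y_i\lambda_i\geq0$ for all $i$ and $\sum_i|\lambda_i|=V(u^*)$. Any $f$ satisfying the constraints has
\[
R(f)\geq\int\phi\,\df\mu_f=\sum_i\lambda_if(x_i)\geq\sum_i|\lambda_i|,
\]
with equalities for minimisers. Every minimiser therefore satisfies the sign condition of Lemma~\ref{lem:dual} with $\phi$, and has $f(x_i)=y_i$ at the knots of $\phi$. Uniqueness follows whenever Lemma~\ref{lem:criterion} applies to $\phi$. For odd $k$, this was checked in the proof of Theorem~\ref{thm:odd}.

Now let $k$ be arbitrary and $1+x_1x_n\geq0$, which means that $\arctan x_n-\arctan x_1\leq\frac\pi2$. By Lemma~\ref{lem:lower} applied to a minimiser, $\phi$ alternates at $r-k$ contacts. Assume that there is one more contact, and add it to this sequence. There are two cases.
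\begin{itemize}
\item The $r-k+1$ signs still alternate. We then set $A=1$.
\item Exactly one pair of neighbours $\tau<\tau'$ has equal signs. We then let $A$ be the affine function equal to $\sqrt{1+t^2}$ at $\tau$ and $\tau'$. It is a positive multiple of $\sqrt{1+t^2}\cos(\arctan t-\bar\theta)$, where $\bar\theta=\frac12(\arctan\tau+\arctan\tau')$. So $A>0$ on $[x_1,x_n]$.
\end{itemize}
The function $F=\phi/A^k$ vanishes at $x_1$ and $x_n$. In the second case, $|F(\tau)|=|F(\tau')|=1$, while $|F|<1$ on $(\tau,\tau')$ by strict convexity of $\sqrt{1+t^2}$. In both cases, $F'$ alternates at $r-k+2$ points at least. So does
\[
v=A\phi'-kA'\phi=-k\sum_i\lambda_iA(x_i)(x_i-t)_+^{k-1},
\]
which equals $A^{k+1}F'$ on $(x_1,x_n)$ and has compact support. By Rolle's argument, the compactly supported step function $v^{(k-1)}$ alternates at $r+1$ points. Its jumps thus contain an alternating sequence of length $r+2$. Up to a common factor, these jumps are the $\lambda_iA(x_i)$, which have the signs of the labels. This contradicts the definition of $r$.

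So $\phi$ has exactly $r-k$ contacts, with alternating signs, and every minimiser has exactly $r-k$ knots. It remains to check Condition~\eqref{eq:star}. A compactly supported spline equal to $\phi$ on $I$ alternates at $N$ points. Its derivative of order $k$ then alternates at $N+k$ points, and has at least $N+k+1$ jumps. Lemma~\ref{lem:criterion} gives uniqueness. \qed

\section{Proof of Section~\ref{sec:multi}}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Consider the functions $\Phi(w,b)=\sum_i\lambda_i\sigma(\langle w,x_i\rangle+b)$ on $\bS_d$. By the duality argument of Lemma~\ref{lem:dual}, all minimisers are carried by $\{|\Phi|=1\}$ for some such function with $|\Phi|\leq1$. Conversely, if $|\Phi|\leq1$, any nonnegative measure carried by $\{\Phi=1\}$ is a minimiser for the labels it generates. As we can change the sign of $\Phi$, we need to decide whether $\{\Phi=1\}$ can be infinite when $|\Ph|\leq1$.

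\emph{Case $k=1$.} Finitely many closed convex cones cover $\R^{d+1}$, on each of which $\Phi$ is linear. Suppose that $\Phi=1$ at two distinct unit vectors of one cone. Then $\Phi=1$ at their midpoint, which is thus non-zero and has norm less than one. By homogeneity, this contradicts $|\Phi|\leq1$.

\emph{Case $d=1$, $k$ odd.} Finitely many arcs cover $\bS_1$, on each of which $\Phi$ is a homogeneous polynomial of odd degree. As a trigonometric polynomial, it has mean zero over the circle. It thus takes the value $1$ finitely many times.

\emph{Case $k$ even.} Put the inputs on the first axis. By Equation~\eqref{eq:unity}, we can take for $\lambda$ the coefficients of a feasible spline $\phi$ equal to $W$ on an interval. For $w_1>0$, we have $\Phi(w,b)=w_1^k\phi(-b/w_1)$, and $\Phi$ is odd by Equations~\eqref{eq:flip} and~\eqref{eq:phi}. So $|\Phi|\leq(w_1^2+b^2)^{k/2}\leq1$, and $\Phi=1$ on an arc.

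\emph{Case $k\geq3$, $d\geq2$.} Choose $\alpha_0,\dots,\alpha_k$ such that $\sum_j\alpha_jP(j)=P''(0)$ for all $P\in\cP_k$. Take the inputs $\varepsilon je_1$ and $\varepsilon je_2$ for $0\leq j\leq k$, where $e_1,e_2$ are the first two basis vectors, and let
\[
\Psi(w,b)=\frac{1}{k(k-1)\varepsilon^2}\sum_{l=1}^2\sum_{j=0}^k\alpha_j(b+\varepsilon jw_l)_+^k.
\]
If $b\geq k\varepsilon$, the positive parts can be dropped and $\Psi=b^{k-2}(w_1^2+w_2^2)$. If $b<k\varepsilon$, each positive part is at most $2k\varepsilon$, so $|\Psi|=O(\varepsilon^{k-2})$. For small $\varepsilon$, the maximum of $|\Psi|$ on $\bS_d$ is therefore attained on the whole circle
\[
\left\{(w,b)\in\bS_d\ \middle|\ b=\sqrt{(k-2)/k},\ w_1^2+w_2^2=2/k\right\},
\]
where $\Psi$ is positive. Dividing $\Psi$ by this maximum gives the required $\Phi$.
\end{proof}

\end{document}
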